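# The Smoothness of a Convex Backup Determines the Query Exponent of Finite-Horizon Search with Linear Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) is usually paired with a learned value function, and convex regularization offers many backup operators to use with it. We determine which of them admit efficient planning when the optimal action values *of the regularized problem* are exactly linear in known features. Fix a number of actions $K\ge2$ and any convex regularizer. Let $n$ bound the feature dimension, horizon, reward range, parameter norm and inverse accuracy. From the modulus of smoothness of the backup we define a sharpness exponent $\sigma\in[0,\infty]$. If the simulator can be restarted from visited states, the minimax number of calls has growth exponent $\Theta(1+\sigma)$ in $n$. It is therefore polynomial exactly when $\sigma$ is finite. Without such restarts, or with an infinite discounted horizon, it is polynomial only for affine backups.

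For the $\alpha$-divergence with $K\ge3$, the exponent is $\Theta(\max\{1,\alpha\})$. For $\alpha\ge1$, planning without restarts needs $\exp(\Omega(n^{1/6}))$ calls. The unregularized maximum needs $\exp(\Omega(n^{1/6}))$ calls even with restarts and two actions, a case left open by Weisz, Szepesvári and György (2022). All lower bounds use stochastic transitions.

## 1. Introduction

Large applications of MCTS combine a simulator, a learned value function and a backup operator. Dam et al. (2022) describe a family of backups through convex regularization and the $\alpha$-divergence. Their motivation is the poor sample efficiency of search with function approximation, and they propose $\alpha$ as the parameter that balances exploration against exploitation. Their guarantees concern a fixed tree, however, with no generalization between nodes. This leaves the motivating question open: how does the backup affect the cost of planning with a function approximator?

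We answer this question for a linear approximator that can represent the optimal action values. We assume no action gap, no coverage condition and no closure under Bellman updates.

First, we define the *sharpness* of a backup, which measures how far one must zoom in before the backup looks affine. We give a finite-horizon search procedure whose cost is polynomial in the problem size and the sharpness, provided the sharpness is at most exponential.

Second, we prove a converse for every convex regularizer. This is our main contribution. Sharpness determines the exponent of the minimax cost up to absolute constant factors. Moreover, every non-affine convex backup needs superpolynomially many calls if the planner cannot return to stored states, or if the horizon is infinite and discounted. The same construction gives a stretched-exponential lower bound for the maximum over two actions.

Finally, we apply the classification to the $\alpha$-divergence. With at least three actions, the exponent is bounded for $\alpha\le2$ and grows linearly in $\alpha$ afterwards. The regularization error bound of Dam et al. (2022, Theorem 14) improves as $\alpha$ grows, and our result identifies a cost of increasing $\alpha$ that no algorithm avoids.

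## 2. Related Work

**Backup operators.** Maximum entropy backups were brought to MCTS by Xiao et al. (2019). Dam et al. (2021, 2022) extended them to convex regularizers, building on Geist et al. (2019). Grill et al. (2019) linearize a smooth backup to plan without features, and Meunier et al. (2025) and Dam (2026) give further guarantees of this kind. These bounds are polynomial in the inverse accuracy for a fixed discount, but not in the horizon.

**Linear action values.** For the maximum backup, Weisz et al. (2021a) proved an exponential lower bound with exponentially many actions. Weisz et al. (2022) reduced the number of actions to a power of the problem size. With a constant number of actions, polynomially many calls suffice if the optimal state values are linear (Weisz et al., 2021b). They also suffice if the optimal action values are linear and transitions are deterministic (Weisz et al., 2022). The stochastic case was left open, and we know of no earlier solution. Kane et al. (2022) prove hardness with few actions, but for running time.

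**Exploration with restarts.** Under an action gap, revisiting states gives polynomial complexity (Li et al., 2021), whereas episodic interaction does not when actions are numerous (Wang et al., 2021). The closest positive result is by Foster et al. (2025), who obtain a polynomial guarantee with restarts for KL regularization and linear regularized action values.

Our upper bound uses their mechanism, namely that a small value error causes a much smaller policy loss. It combines this with core sets (Yin et al., 2022) and recursive evaluation (Mhammedi et al., 2024). We claim no novelty for tractability in the KL case.

Our lower bounds borrow three devices: values that shrink toward the horizon (Weisz et al., 2021a), a hidden hypercube vertex with polynomial features (Weisz et al., 2022), and random termination (Wang et al., 2021). The new ingredients are a quadratic value function that reproduces itself under the backup, and a way to make any curved backup act quadratically.

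## 3. Preliminaries

### 3.1 Convex Backups

Fix $K\ge2$. Let $\Omega$ be a lower semicontinuous convex function from the probability simplex $\Delta_K$ to $[0,\infty]$, with minimum $0$. Its *backup* is

$$B(q)=\max_{\pi\in\Delta_K}\{\langle\pi,q\rangle-\Omega(\pi)\},\qquad q\in\mathbb R^K .$$

We write $\pi(q)$ for a maximizer, which is a subgradient of $B$ at $q$. The function $B$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$. It satisfies $B(0)=0$ and $B(q+t\mathbf 1)=B(q)+t$.

The choice $\Omega=0$ gives the maximum. The affine backups are the averages under a fixed policy.

### 3.2 Markov Decision Process

An instance has a root $s_0$ and an arbitrary state space, divided into depths $0,\dots,H-1$. Episodes may end early, and the value after termination is zero. With mean reward $r$ and next state $s'$, define

$$Q^*(s,a)=r(s,a)+\mathbb E\,V^*(s'),\qquad V^*(s)=B(Q^*(s,\cdot)).$$

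The instance has *size $n$* if $H\le n$, observed rewards lie in $[-n,n]$, and

$$Q^*(s,a)=\langle\phi(s,a),\theta\rangle\quad\text{for all }s,a.$$

Here $\phi(s,a)\in\mathbb R^d$ with $d\le n$ and $\|\phi(s,a)\|_2\le1$, and the unknown parameter satisfies $\|\theta\|_2\le n$.

Linearity is assumed for the values defined by $B$, so different backups define different classes of instances. Also, a fixed regularizer $\Omega$ with rewards in $[-n,n]$ is equivalent to $\Omega/n$ with rewards in $[-1,1]$.

### 3.3 Simulator Access

The planner knows $B$, $n$ and the root features. A call at $(s,a)$ returns a fresh reward and next state, with the features of all actions at that state. With probability at least $2/3$, the planner must estimate $Q^*(s_0,\cdot)$ within $1/n$ in $\|\cdot\|_\infty$.

We study the least worst-case number of calls that suffices on all instances of size $n$, in three models.

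- $N_{\rm search}(n)$: any previously seen state may be queried, as when a search tree stores its nodes.
- $N_{\rm epi}(n)$: only the root or the state returned by the last call may be queried.
- $N_{\rm disc}(n)$: access is as in search, but the horizon is infinite and $Q^*=r+\gamma\,\mathbb EV^*$, with $1/(1-\gamma)\le n$.

## 4. Regularized Search with Linear Action Values

### 4.1 Sharpness

For $M\ge1$, the modulus of smoothness of $B$ is

$$\omega(T,M)=\sup\{B(q+z)+B(q-z)-2B(q):\ \|q\|_\infty\le M,\ \|z\|_\infty\le T\}.$$

It is continuous and convex in $T$ and vanishes at $0$, so $\omega(T,M)/T$ is nondecreasing in $T$. Define the *sharpness* and the *sharpness exponent* by

$$S(M)=\frac1{\max\{T\in[0,1]:\omega(T,M)\le T/M\}},\qquad \sigma(B)=\limsup_{M\to\infty}\frac{\log S(M)}{\log M}.$$

The function $S$ is nondecreasing, with values in $[1,\infty]$. A strongly convex regularizer has $\sigma\le1$. A backup with a kink has $\sigma=\infty$.

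### 4.2 Search Procedure

Set $T=\min\{1/n,\,1/S(n^3)\}$, $\xi=T/(2n)$ and $P=\lceil n^8/T^2\rceil$. For each depth $h$, keep an initially empty list of pairs $(\phi_i,y_i)$, and write $\Lambda_h=\xi^2I+\sum_i\phi_i\phi_i^\top$.

**Predict$(s)$**, for $s$ at depth $h$:

1. While some action has $\phi(s,a)^\top\Lambda_h^{-1}\phi(s,a)>1$, run Rollout$(s,a)$ $P$ times. Append $\phi(s,a)$ and the average return to list $h$.
2. Return $\hat q(a)=\phi(s,a)^\top\Lambda_h^{-1}\sum_i\phi_iy_i$ for all $a$.

**Rollout$(s,a)$**:

1. Call the simulator at $(s,a)$.
2. At each later state $s'$, compute $\hat q=$ Predict$(s')$ and call the simulator with an action drawn from $\pi(\hat q)$.
3. Return the sum of the rewards minus the sum of the penalties $\Omega(\pi(\hat q))$.

### 4.3 Theoretical Analysis

All proofs are in the appendices.

**Theorem 1.** *Let $B$ be a convex backup. Suppose that $n$ exceeds an absolute constant and $S(n^3)\le2^n$. Then Predict$(s_0)$ solves every instance of size $n$, and*

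$$N_{\rm search}(n)\le n^{15}S(n^3)^2 .$$

Given routines for $B$ and $\pi$, the number of arithmetic operations is polynomial in $n$, $K$ and $S(n^3)$. Linear extrapolation enlarges errors by a polynomial factor. Below the scale $1/S$, the rollouts shrink them by a larger factor, so errors do not compound across depths.

## 5. Lower Bounds for Convex Backups

### 5.1 A Two-Action Example

Consider the maximum over actions $a=\pm1$. Hide a vector $u\in\{\pm1\}^m$, and let $x=\sum_{i\le h}w_iu_i$ be its overlap with the past actions $w_1,\dots,w_h$. Each state displays a random toll $t$, uniform on $[-T,T]$. Suppose that

$$Q^*(s,a)=at+c\,(x+au_{h+1})^2+\text{constant},$$

which is linear in $(1,uu^\top)$. Whenever $2c|x|\le T$,

$$\mathbb E_t\max_aQ^*(s,a)=\Big(c+\frac{2c^2}{T}\Big)x^2+\text{constant}.$$

The quadratic is reproduced exactly, with a larger coefficient. Going down the tree, the coefficient can therefore shrink geometrically. Rewards need to depend on $u$ only at the horizon, where the coefficient is tiny, and at large overlaps, which are hard to find without knowing $u$.

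**Theorem 2.** *For the maximum backup with any $K\ge2$, $N_{\rm search}(n)\ge\exp(\Omega(n^{1/6}))$.*

### 5.2 The Cost of Search

For a general backup, we choose the law of the toll to cancel the Taylor terms above the second, up to any fixed order. This is possible at every scale where $B$ has enough curvature.

**Theorem 3.** *For every convex backup, every integer $j\ge1$ and all sufficiently large $n$,*

$$N_{\rm search}(n)\ge\max\Big\{\tfrac29n^2,\ \min\{S(n^{1/11}),\,n^j\}\Big\}.$$

Theorems 1 and 3 together give the classification.

**Corollary 4.** *For every convex backup,*

$$\max\Big\{2,\frac{\sigma(B)}{11}\Big\}\le\limsup_{n\to\infty}\frac{\log N_{\rm search}(n)}{\log n}\le6\,\sigma(B)+15 .$$

*In particular, $N_{\rm search}$ is polynomially bounded if and only if $\sigma(B)<\infty$.*

### 5.3 Restarts and Finite Depth

**Theorem 5.** *If a convex backup is affine, then $N_{\rm epi}$ and $N_{\rm disc}$ are polynomially bounded. Otherwise, both eventually exceed every power of $n$.*

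**Remarks.** Convex backups thus fall into three classes. Affine backups need only rollouts. Other backups with $\sigma<\infty$ are tractable with finite-horizon search, but not episodically. The remaining backups are intractable in all three models.

The hard instances of Appendix B share their transitions and features, and differ only in their rewards. They remain hard if the planner only has to name a root action within $2/n$ of the best. The search and discounted instances also remain hard if arbitrary states may be queried.

## 6. $\alpha$-divergence in Search

Fix $\tau>0$ and $\alpha\in\mathbb R$. Let $B_\alpha$ be the backup of

$$\Omega(\pi)=\frac\tau K\sum_af_\alpha(K\pi_a),\qquad f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},$$

with the usual limits at $\alpha=0,1$. Up to a rescaling of $\tau$ and an additive constant, $\alpha=1$ and $\alpha=2$ are the maximum entropy and Tsallis backups of Dam et al. (2022).

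**Theorem 6.** *For all $K\ge2$, $\sigma(B_\alpha)\le\max\{1,\alpha-1\}$. Equality holds if $\alpha>2$ and $K\ge3$. Hence, for $K\ge3$, the growth exponent of $N_{\rm search}$ is $\Theta(\max\{1,\alpha\})$, with absolute constants.*

**Theorem 7.** *Let $K\ge2$, and let $B$ be the maximum or $B_\alpha$ with $\alpha\ge1$. Then $N_{\rm epi}(n)$ and $N_{\rm disc}(n)$ are at least $\exp(\Omega(n^{1/6}))$, with constants depending on $B$.*

| Backup | Finite-horizon search | Episodic or discounted |
|---|---|---|
| Fixed average | polynomial | polynomial |
| $\alpha<1$ | exponent at most $21$ | superpolynomial |
| $1\le\alpha\le2$ | exponent at most $21$ | $\exp(\Omega(n^{1/6}))$ |
| $\alpha>2$, $K\ge3$ | exponent $\Theta(\alpha)$ | $\exp(\Omega(n^{1/6}))$ |
| Maximum | $\exp(\Omega(n^{1/6}))$ | $\exp(\Omega(n^{1/6}))$ |

## 7. Conclusion

For a fixed convex backup with exactly linear optimal action values, smoothness determines the exponent of finite-horizon search up to constant factors. Every non-affine backup needs both restarts and finite depth to be tractable in the models we studied. For the $\alpha$-divergence with at least three actions, the exponent grows linearly in $\alpha$.

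The constants in Corollary 4 do not match, and we have not optimized them. The classification does not cover the power mean backup, which does not commute with adding constants.

## Appendix A. Regularized Search

**Proof of Theorem 1.**

*Number of calls.* Let $L=\lceil5n\log_2(n/T)\rceil$. Since $T\ge2^{-n}$, we have $L\le11n^2$.

Rollouts from depth $h$ modify only deeper lists. Hence each insertion into list $h$ at least doubles $\det\Lambda_h$. If a list reached length $L$, then, using $1/T\ge n$,

$$2^L\le(1+L/\xi^2)^d\le\big(45(n/T)^3\big)^n<(n/T)^{5n}\le2^L,$$

which is impossible. There are therefore at most $nL$ batches of $P$ rollouts, and each rollout makes at most $n$ calls of its own. The total is at most $22n^{12}/T^2\le n^{15}S(n^3)^2$.

*Error of a rollout.* Index the state-action pairs of one rollout by $i=1,2,\dots$. Let $\hat r_i$ be the observed rewards and $Y$ the return. For $i\ge2$, let $\hat q_i$ be the prediction, and put $\pi_i=\pi(\hat q_i)$, $z_i=Q^*(s_i,\cdot)-\hat q_i$ and

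$$\varepsilon_i=B(\hat q_i+z_i)-B(\hat q_i)-\langle\pi_i,z_i\rangle .$$

Since $-\Omega(\pi_i)=B(\hat q_i)-\langle\pi_i,\hat q_i\rangle$, telescoping gives

$$Y-Q^*(s_1,a_1)+\sum_{i\ge2}\varepsilon_i=\sum_{i\ge1}\big[\hat r_i+V^*(s_{i+1})-Q^*(s_i,a_i)\big]+\sum_{i\ge2}\big[Q^*(s_i,a_i)-\langle\pi_i,Q^*(s_i,\cdot)\rangle\big].\tag{1}$$

Each bracket is a martingale difference for the full history of the algorithm, whether or not the predictions are accurate. Each is bounded by $2n^2$, and a batch contains at most $2nP$ of them.

By Azuma's inequality, the batch average of the right side of (1) exceeds $T/(4\sqrt L)$ in absolute value with probability at most

$$2\exp\Big(-\frac{PT^2}{256Ln^5}\Big)\le2e^{-n/2816}.$$

For large $n$, with probability at least $2/3$, this happens in none of the batches. We work on that event.

*Induction.* We show, in order of completion, that every label $y_i$ has error at most $T/(2\sqrt L)$ and every prediction has error at most $T$.

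Suppose the predictions used in a batch are accurate. Then $\|z_i\|_\infty\le T$ and $\|\hat q_i\|_\infty\le n^2+1\le n^3$. The subgradient inequalities at $\hat q_i\pm z_i$ give

$$0\le\varepsilon_i\le B(\hat q_i+z_i)+B(\hat q_i-z_i)-2B(\hat q_i)\le T/n^3 .$$

By (1), the new label has error at most $T/n^2+T/(4\sqrt L)\le T/(2\sqrt L)$.

Next, suppose the labels in list $h$ have errors $\zeta_i$ within this bound. A prediction is returned only when $\phi^\top\Lambda_h^{-1}\phi\le1$. In that case, by Cauchy–Schwarz, its error is

$$\Big|\phi^\top\Lambda_h^{-1}\Big(\sum_i\phi_i\zeta_i-\xi^2\theta\Big)\Big|\le\|\zeta\|_2+\xi\|\theta\|_2\le T.$$

This closes the induction. The root prediction has error at most $T\le1/n$. ∎

## Appendix B. The Hard Instances

Fix an integer $m\ge8$. An *offer* is a random pair $(q,e)\in[-m,m]^K\times[-1,1]^K$ such that $(q,-e)$ has the same law. Its *gain* is

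$$\Psi(z)=\mathbb E\,[B(q+ze)-B(q)].$$

The gain is even and satisfies $0\le\Psi(z)\le|z|$.

Fix also $\eta\in(0,1]$, $X>0$ and $\delta\ge0$. An offer *fits* a number $c>0$ if its defect

$$D(x)=\eta cx^2-\Psi(2cx)$$

satisfies $|D(x)|\le\delta$ for all real $|x|\le X+1$.

**Lemma 8.** *Let $n\ge20m^2$ and $m^{-2}\le c_0\le1$.*

*(a) Suppose that, for each $0\le h<m$, some offer fits $c_h=c_0(1+\eta)^{-h}$. Then*

$$\frac1{3N_{\rm search}(n)}\le2e^{-X^2/(8m)}+\delta+c_{m-1}.$$

*(b) Suppose that some offer fits $c_0$ and that $\eta\ge4/m$. Then, for $N=N_{\rm epi}(n)$ and for $N=N_{\rm disc}(n)$,*

$$\frac1{3N}\le2e^{-X^2/(8m)}+\delta+(1+\eta)^{1-m}.$$

**Proof.** We treat the two finite-horizon models first. For search, put $p=1$. For episodic access, put $p=1/(1+\eta)$ and $c_h=c_0$. In both cases $c_h=p(1+\eta)c_{h+1}$. Let $\Psi_h$ and $D_h$ be the gain and defect of the offer that fits $c_h$. Define $b_{m-1}=0$ and $b_h=p(c_{h+1}+b_{h+1})$.

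*Transitions.* Below the root there are stages $h=0,\dots,m-1$. A state at stage $h$ is a triple $(w,q,e)$. The vector $w\in\mathbb R^m$ has signs in its first $h$ coordinates and zeros elsewhere, and $(q,e)$ is a fresh draw of the stage's offer.

Action $a$ produces $w'$ by filling coordinate $h+1$ with a random sign of mean $e_a$. If $h<m-1$, the episode continues from $w'$ with probability $p$ and ends otherwise. If $h=m-1$, it ends.

Put $v=c_0+b_0\in[m^{-2},m]$. At the root, action 1 has mean reward $0$ and leads to stage $0$. Every other action has mean reward $v/2$ and ends the episode.

*Null instance.* Below the root, use mean rewards $r_\circ(s,a)=q_a-B(q)$. By backward induction, every state there has value zero. Hence $Q^*(s_0,1)=0$.

*Planted instances.* For $u\in\{\pm1\}^m$, write $x=\langle w,u\rangle$ and $x'=\langle w',u\rangle$. Define

$$Q_u(s,a)=r_\circ(s,a)+c_h\,\mathbb E[x'^2]+b_h,\qquad \mathbb E[x'^2]=x^2+1+2xu_{h+1}e_a .$$

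The backup commutes with adding constants, and $\Psi_h$ is even. Averaging over the offer therefore gives

$$\mathbb E_{q,e}B(Q_u(s,\cdot))=c_h(x^2+1)+b_h+\Psi_h(2c_hx)=(1+\eta)c_hx^2+c_h+b_h-D_h(x).\tag{2}$$

Choose the mean rewards

$$r_u(s,a)=r_\circ(s,a)+\begin{cases}p\,\mathbb E\,D_{h+1}(x'),&h<m-1,\\ c_{m-1}\,\mathbb E[x'^2],&h=m-1.\end{cases}$$

By (2) and the recursions for $c_h$ and $b_h$, the function $Q_u$ satisfies the Bellman equation at every state below the root. It is therefore the optimal action value, and $Q^*(s_0,1)=v$.

*Size.* Below the root, use the features

$$\big(r_\circ(s,a),\ c_h\mathbb E[w'w'^\top]+b_hE_{11}\big)\in\mathbb R^{1+m^2},$$

where $E_{11}$ is the matrix unit. At the root, use $(0,vE_{11})$ for action 1 and $(v/2,0)$ for the others. The parameter $(1,0)$ realizes the null instance exactly, and $(1,uu^\top)$ realizes the planted one.

Features have norm at most $7m$ and parameters have norm at most $2m$, so rescaling gives the required bounds. All mean rewards lie in $[-n,n]$. We let observed rewards take the values $\pm n$, independently of the transition. All these instances have size $n$.

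*Indistinguishability.* Draw $u$ uniformly. Run a correct planner with budget $N$ on the null instance and on instance $u$. Use the same planner randomness and transitions, and couple each pair of rewards through a common uniform variable. While the runs agree, a call separates them with probability $|r_u-r_\circ|/(2n)$.

The null run is independent of $u$, and $\|w\|_2^2\le4m$. By Hoeffding's inequality, each of its calls has $|x|>X$ with probability at most $2e^{-X^2/(8m)}$. If $|x|\le X$ and $h<m-1$, then $|r_u-r_\circ|\le\delta$.

It remains to consider the last stage. In the search model, a call there separates the runs with probability at most $c_{m-1}m^2/(2n)\le c_{m-1}$. In the episodic model, each of the at most $N$ episodes reaches that stage with probability at most $p^{m-1}$, whatever the actions.

The runs thus differ with probability at most $N$ times the claimed right side. Since $v>2/n$, no output is correct for both instances. The runs must therefore differ with probability at least $1/3$.

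*Discounted instances.* Put $\rho=1-1/m$ and $1/\gamma=\rho^2(1+\eta)$. The assumptions give $1+1/m\le1/\gamma\le2$. Let $b$ solve $b=\gamma(c_0+b)$, so that $c_0\le b\le m$.

The stages now continue forever and all use the same offer. At stage $h$, obtain $w'$ from $\rho w$ by adding a sign of mean $e_a$ to coordinate $1+(h\bmod m)$. Every coordinate stays below $1/(1-\rho^m)<2$ in absolute value, so again $\|w\|_2^2\le4m$. Set

$$Q_u=r_\circ+c_0\mathbb E[x'^2]+b,\qquad r_u=r_\circ+\gamma\,\mathbb E\,D(\rho x').$$

The computation in (2) now gives

$$\gamma\,\mathbb E_{q,e}B(Q_u(s,\cdot))=c_0x^2+b-\gamma D(\rho x).$$

Hence $Q_u$ is a bounded solution of the discounted Bellman equation, and it is the only one by contraction. Take $v=b$ at the root. The features, size bounds and coupling are as before, and there is no last stage. ∎

## Appendix C. Making a Backup Quadratic

**Lemma 9.** *For each integer $k\ge2$ there are constants $\kappa_k,C_k>0$ with the following property. Let $\beta:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. Suppose that the measure $\mu=\beta''$ satisfies $\mu([-T,T])\ge\lambda$ for some $T,\lambda>0$. Then there are a random variable $t$ with $|t|\le C_kT/\lambda^2$ and a number $\kappa\ge\kappa_k\lambda^2/T$ such that*

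$$\Big|\mathbb E\Big[\frac{\beta(t+z)+\beta(t-z)}2-\beta(t)\Big]-\kappa z^2\Big|\le C_kT\Big(\frac{|z|}T\Big)^k\qquad\text{for }|z|\le T.$$

**Proof.**

*Choice of scale.* We have $\mu(\mathbb R)\le2$. The function $\mu([-R,R])/\sqrt R$ is upper semicontinuous on $[T,\infty)$ and tends to zero. Let $R$ maximize it, and put $A=\mu([-R,R])$. From $A/\sqrt R\ge\lambda/\sqrt T$ we get

$$R\le4T/\lambda^2,\qquad A/R\ge\lambda^2/(2T).\tag{3}$$

Put $\bar\beta(t)=\beta(Rt)/(AR)$ and $\bar\mu=\bar\beta''$. Then $\bar\mu([-1,1])=1$, and $\bar\mu([-r,r])\le\sqrt r$ for $r\ge1$.

Fix a smooth even probability density $\chi$, supported on $[-2,2]$ and positive on $[-1,1]$. The function $g=\bar\mu*\chi$ is nonnegative and satisfies

$$g(0)\ge\min_{[-1,1]}\chi,\qquad |g^{(i)}(t)|\le\|\chi^{(i)}\|_\infty\sqrt{|t|+2},\qquad\int_{-r}^rg\le\sqrt{r+2}.\tag{4}$$

*A uniform inequality.* We claim that there is an integer $J$, depending only on $k$, such that every smooth $g\ge0$ obeying (4) satisfies

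$$\max_{|t|\le J}\Big(g(t)+\sum_{i=2}^ka_ig^{(i)}(t)\Big)\ge\frac1J\qquad\text{for all real }a_2,\dots,a_k.\tag{5}$$

Suppose not. For each $J$, take a counterexample and divide its coefficient vector $(1,a_2,\dots,a_k)$ by its norm, which is at least one. Along a subsequence, these vectors converge to a unit vector $(a_0,a_2,\dots,a_k)$ with $a_0\ge0$. By (4) and Arzelà–Ascoli, we may assume that the functions converge locally uniformly with all derivatives. The limit $g$ is nonnegative, obeys (4), and satisfies

$$a_0g+F''\le0\ \text{ on }\mathbb R,\qquad F=\sum_{i=2}^ka_ig^{(i-2)}.$$

Thus $F$ is concave. It is also $O(\sqrt{|t|})$, so it is constant. Since $g(0)>0$, it follows that $a_0=0$.

The identity $F''=0$ is now a nontrivial linear differential equation for $g$ with constant coefficients. So $g$ is an exponential polynomial. Sublinear growth on the whole line excludes real exponential factors and nonconstant polynomial factors. Hence $g=\sum_ld_le^{\mathrm i\vartheta_lt}$, with distinct real $\vartheta_l$.

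The mean of $g^2$ on $[-r,r]$ then tends to $\sum_l|d_l|^2>0$. But $g^2\le\|g\|_\infty g$, and the mean of $g$ tends to zero by (4). This contradiction proves (5).

*Cancelling derivatives.* Consider the convex hull of

$$\{(g(t),g''(t),\dots,g^{(k)}(t)):|t|\le J\},$$

which is compact. We show that it meets the ray $\{(y,0,\dots,0):y\ge1/J\}$. Otherwise, strict separation gives coefficients with $a_0\ge0$ and

$$\max_{|t|\le J}\Big(a_0g(t)+\sum_{i=2}^ka_ig^{(i)}(t)\Big)<\frac{a_0}J.$$

This strict inequality survives a small increase of $a_0$, so we may assume $a_0>0$. Dividing by $a_0$ contradicts (5).

There is therefore a probability measure $\nu$ on $[-J,J]$ with $\int g\,d\nu\ge1/J$ and $\int g^{(i)}d\nu=0$ for $2\le i\le k$.

*Conclusion.* Let $\bar t$ have law $\nu*\chi$, and put

$$\bar\Psi(z)=\mathbb E\Big[\frac{\bar\beta(\bar t+z)+\bar\beta(\bar t-z)}2-\bar\beta(\bar t)\Big].$$

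This function is smooth and even, vanishes at zero, and has

$$\bar\Psi''(z)=\int\frac{g(t+z)+g(t-z)}2\,d\nu(t).$$

Its derivatives of orders $3,\dots,k+2$ vanish at zero. By Taylor's theorem and (4),

$$|\bar\Psi(z)-\bar\kappa z^2|\le C|z|^k\qquad\text{for }|z|\le1,$$

where $\bar\kappa\ge1/(2J)$ and $C$ depends only on $k$.

Take $t=R\bar t$ and $\kappa=A\bar\kappa/R$. The error is at most $2CR(|z|/R)^k\le2CT(|z|/T)^k$. The bounds on $|t|$ and $\kappa$ follow from (3). ∎

We apply the lemma to $\beta(t)=B(q^\circ+te^\circ)$, where $\|e^\circ\|_\infty\le1$. Take $q=q^\circ+te^\circ$ and $e=\pm e^\circ$, with an independent fair sign. Replacing $e$ by $0$ with a suitable probability multiplies the gain by any chosen factor in $[0,1]$. We can thus arrange that

$$\Big|\Psi(z)-\frac{\kappa_k\lambda^2}{T}z^2\Big|\le C_kT\Big(\frac{|z|}T\Big)^k\quad(|z|\le T),\qquad\|q\|_\infty\le\|q^\circ\|_\infty+\frac{C_kT}{\lambda^2}.\tag{6}$$

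## Appendix D. Lower Bounds for Convex Backups

Throughout, $n$ is large and $m=\lfloor\sqrt{n/20}\rfloor$.

**Proof of Theorem 2.** Take $X=m^{2/3}$, $\eta=1/(X+1)$ and $c_0=1$. Put $e^\circ=(1,-1,\dots,-1)$ and $T_h=2c_h(X+1)\le m$.

At stage $h$, use $q=te^\circ$ with $t$ uniform on $[-T_h,T_h]$, and $e=\pm e^\circ$. Since $B(te^\circ)=|t|$, the gain is $z^2/(2T_h)$ for $|z|\le T_h$. The offer therefore fits $c_h$ with $\delta=0$.

The remaining terms in Lemma 8(a) are $\exp(-\Omega(m^{1/3}))$. ∎

**Proof of Theorem 3.** Consider two one-step instances with rewards $\pm n$ and means $0$ and $3/n$. A call separates their coupled runs with probability $3/(2n^2)$. Hence $N_{\rm search}(n)\ge2n^2/9$.

For the other bound, put $M=m^{1/5}\ge n^{1/11}$ and $\lambda=1/M$. By the first bound, we may assume $S(M)\ge4$. Set

$$T_*=\max\{2/S(M),\ n^{-j-1}\}\le1/2 .$$

Since $T_*>1/S(M)$, we have $\omega(T_*,M)>\lambda T_*$. So there are $q^\circ$ and $e^\circ$, with $\|q^\circ\|_\infty\le M$ and $\|e^\circ\|_\infty\le1$, for which $\beta(t)=B(q^\circ+te^\circ)$ satisfies

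$$\lambda T_*<\beta(T_*)+\beta(-T_*)-2\beta(0)=\int(T_*-|t|)_+\,d\mu(t).$$

Thus $\mu([-T,T])\ge\lambda$ for every $T\ge T_*$.

Choose

$$k=22(j+2),\qquad X=\sqrt m\log m,\qquad 1+\eta=T_*^{-1/(m-1)},$$

$$T_h=(1+\eta)^{-h},\qquad c_h=\frac{\eta T_h}{4\kappa_k\lambda^2}.$$

Then $T_*\le T_h\le1$ and $1/(2m)\le\eta=O_j(\log m/m)$. Consequently $m^{-2}\le c_0=O_j(m^{-3/5}\log m)$.

At stage $h$, use (6) with $T=T_h$. This is an offer, because $M+C_kM^2\le m$. Its quadratic term at $z=2c_hx$ equals $\eta c_hx^2$. For $|x|\le X+1$,

$$|z|/T_h\le2c_0(X+1)\le m^{-1/11}.$$

It therefore fits $c_h$ with $\delta=C_km^{-k/11}\le n^{-j-1}$.

Finally, $2e^{-X^2/(8m)}\le n^{-j-1}$ and $c_{m-1}=c_0T_*$. Since $c_0\to0$, Lemma 8(a) gives

$$\frac1{N_{\rm search}(n)}\le6n^{-j-1}+3c_0T_*\le\max\{1/S(M),\,n^{-j}\}.$$

The claim follows because $S$ is nondecreasing. ∎

**Proof of Theorem 5.** If $B$ is affine, then $Q^*$ is the action value of a fixed policy. By Hoeffding's inequality, polynomially many rollouts estimate it. In the discounted model, truncate them after $O(n\log n)$ steps.

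If $B$ is not affine, its restriction to some line is not affine. The hypothesis of Lemma 9 then holds for some $q^\circ,e^\circ,T,\lambda$ that do not depend on $n$. Fix $k$ and take

$$X=\sqrt m\log m,\qquad\eta=\frac{\log^2m}m,\qquad c_0=\frac{\eta T}{4\kappa_k\lambda^2}.$$

For large $m$ we have $2c_0(X+1)/T\le m^{-1/3}$. Hence (6) gives an offer that fits $c_0$ with $\delta=C_kTm^{-k/3}$. The other terms in Lemma 8(b) are $\exp(-\Omega(\log^2m))$. Since $k$ is arbitrary, the claim follows. ∎

## Appendix E. $\alpha$-divergence

**Proof of Theorem 6.** Put $s=\max\{1,\alpha-1\}$. Constants in this proof depend on $\alpha$, $K$ and $\tau$.

If $\alpha\le2$, then $f_\alpha''(x)=x^{\alpha-2}\ge K^{\alpha-2}$ on $(0,K]$. So $\Omega$ is strongly convex and $\pi(\cdot)$ is Lipschitz.

If $\alpha>2$, then for $x,y\ge0$,

$$(f_\alpha'(x)-f_\alpha'(y))(x-y)\ge\frac{|x-y|^\alpha}{\alpha-1}.$$

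Adding the optimality conditions at $q$ and $q'$ gives

$$c\,\|\pi(q)-\pi(q')\|_1^\alpha\le\langle\pi(q)-\pi(q'),q-q'\rangle.$$

In both cases, $\|\pi(q)-\pi(q')\|_1\le C\|q-q'\|_\infty^{1/s}$. By convexity,

$$B(q+z)+B(q-z)-2B(q)\le\langle\pi(q+z)-\pi(q-z),z\rangle\le C'\|z\|_\infty^{1+1/s}.$$

Hence $S(M)=O(M^s)$.

Now let $\alpha>2$ and $K\ge3$. For large $M$, put $r=2/M$. Let $\pi^+$ and $\pi^-$ have first two coordinates $(r,0)$ and $(0,r)$, with the remaining mass spread equally over the other actions. They are the maximizers at $q^\pm=\nabla\Omega(\pi^\pm)$, and these two points stay bounded as $M$ grows.

Write $q^\pm=q\pm z/2$, where

$$z=T\,(1,-1,0,\dots,0),\qquad T=\frac{\tau(Kr)^{\alpha-1}}{\alpha-1}.$$

The subgradient inequalities at $q^\pm$, together with $B(q^+)+B(q^-)\ge2B(q)$, give

$$B(q+z)+B(q-z)-2B(q)\ge\langle\pi^+-\pi^-,z/2\rangle=rT>T/M .$$

Hence $S(M)\ge1/T\ge cM^{\alpha-1}$. The last assertion of the theorem follows from Corollary 4. ∎

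**Proof of Theorem 7.** Let $e^\circ=(1,-1,\dots,-1)$, $\beta(t)=B(te^\circ)$ and $\mu=\beta''$.

For the maximum and for $\alpha>1$, the regularizer is Lipschitz on the simplex. For large $|t|$, the maximizer thus puts no mass on the lower-valued actions, and $\beta'(t)=\operatorname{sign}t$. For $\alpha=1$, the softmax formula shows that $\beta'(t)-\operatorname{sign}t$ decays exponentially in $|t|$. In every case,

$$\mu(\mathbb R)=2,\qquad\mu(\{|t|\ge T/2\})\le Ce^{-cT}.$$

Take $T=m^{1/3}$. Use $q=te^\circ$ with $t$ uniform on $[-T,T]$, and $e=\pm e^\circ$. The gain has a Lipschitz derivative and satisfies $\Psi(0)=\Psi'(0)=0$. Almost everywhere,

$$\Psi''(z)=\frac{\mu([z-T,z+T])+\mu([-z-T,-z+T])}{4T}.$$

Therefore $|\Psi(z)-z^2/(2T)|\le CTe^{-cT}$ for $|z|\le T/2$.

Put

$$X=m^{2/3},\qquad c_0=\frac T{4(X+1)},\qquad\eta=\frac1{2(X+1)}.$$

The offer fits $c_0$ with $\delta=CTe^{-cT}$. All three terms in Lemma 8(b) are then $\exp(-\Omega(m^{1/3}))$, which proves the theorem. ∎
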